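\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKw{KwPP}{Public Parameters:}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\RE}{RE}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\pd}{pd}
\DeclareMathOperator{\spn}{span}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Unknown Fourier Cut-Offs and Structured Aggregates\\ in the Single-Message Shuffle Model:\\ Tight Bounds in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
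\maketitle

\begin{abstract}
A sum of signals is often smooth even when the individual signals are not. Scott, Cormode and Maple exploit this in the Single-Message Shuffle Model of differential privacy by keeping only the first $m$ Fourier coefficients. We determine how far this idea can be taken for $n$ users with arbitrary inputs in $[0,1]^d$ and a common randomizer. We assume that $d$ is fixed, $\eps\le1$, $\delta\le1/n$, and $\nu=n\eps^2/\log(1/\delta)$ is large. For a known cut-off $m$, the best perturbation error is of order $b_m=n\nu^{-2/(m+2)}$.

First, we show that not knowing $m$ has a polynomial price. For every $d\ge7$, the smallest factor within which one protocol can match the best cut-off on all datasets is $\Theta(\nu^{2509/11340}\log^{2/3}\nu)$. Second, we find the optimal mean squared error under nonlinear promises on the sum. If it has at most $m$ nonzero Fourier coefficients, in unknown positions, the error is $\Theta(b_{\min\{2m-1,d\}})$. With shared randomness it is $\Theta(b_{m+2})$, for $3\le m\le d-2$. If the mean lies on a closed smooth manifold inside the cube, the error is $\Theta(b_r)$, where $r$ is the least dimension into which a linear map immerses the manifold. The lower bounds hold for arbitrary analyzers. They all follow from one theorem, which simulates any protocol, on suitable random datasets with a prescribed sum, from a Gaussian perturbation of that sum.
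\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the data held by personal devices consists of signals, such as heartbeat traces or daily electricity use. The average signal of a population is valuable, but each individual signal is sensitive. Differential Privacy (DP)~\cite{dmns} allows the average to be studied while limiting what is learned about any one person. In the \emph{Single-Message Shuffle Model}~\cite{cheu,balle}, each of $n$ users sends one randomized message through an anonymizing shuffler. The error of summation in this model grows quickly with the dimension, so there is much to gain from reducing it.

Scott, Cormode and Maple~\cite{scm} do so with their Fourier Summation Algorithm, in which users discard all but the first $m$ Fourier coefficients of their vectors. The error has two parts: a \emph{perturbation error} that grows with $m$, and a \emph{reconstruction error} $\RE_m(z)$, the energy of the sum $z$ beyond its first $m$ coefficients. The second part depends only on the sum, so no individual vector has to be smooth. However, the best $m$ then depends on the very quantity being estimated, and it is found in~\cite{scm} by experiment. Can a protocol find the cut-off by itself? Can it use the most important $m$ coefficients in place of the first $m$, or some other low-dimensional description of the sum?

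We answer these questions up to constant factors. Throughout, inputs lie in $[0,1]^d$ with $d$ fixed, all users run the same randomizer in a single round, $\eps\le1$, $\delta\le1/n$, and $\nu=n\eps^2/\log(1/\delta)$ is sufficiently large. Our benchmark is
\[
b_m=n\,\nu^{-2/(m+2)},
\]
which is $n^{m/(m+2)}$ up to factors depending on $\eps$ and $\delta$. When $m$ is given, projecting and then applying the protocol of Asi \emph{et al.}~\cite{asi} gives mean squared error (MSE) $O(b_m)+\RE_m(z)$.

Our first contribution is the price of not being given $m$. For every $d\ge7$, the smallest factor within which a single protocol can match $\min_m(b_m+\RE_m(z))$ on all datasets is
\[
\Theta\bigl(\nu^{2509/11340}\log^{2/3}\nu\bigr).
\]
We also determine the price for $2\le d\le6$, where it is again polynomial. A protocol that is optimal for $m=1$ must have MSE $\Omega(n\log\nu)$ on some sum with two Fourier coefficients. For constant $\eps$, this is worse than what can be achieved with no shuffler at all. In the Local and Centralized Models the corresponding price is a constant, because a fixed number of coordinates can be estimated at the same rate as one.

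Our second contribution is the optimal MSE under a promise that the mean $z/n$ lies in a known set $K$. For infinite compact sets inside the open cube that satisfy a second-order regularity condition, it is $\Theta(b_r)$, where $r$ is the least rank of a linear map that annihilates no limiting secant direction of $K$. For sums with at most $m$ nonzero Fourier coefficients, $r=\min\{2m-1,d\}$. For closed smooth manifolds, $r$ is subject to topological obstructions. Every closed curve has $r=2$, and a round sphere of dimension $s$ has $r=s+1$. Every embedded projective space whose dimension $s$ is a power of two has $r\ge2s-1$. If the users share a public random string, the optimal MSE for $m$ nonzero coefficients becomes $\Theta(b_{m+2})$, for $3\le m\le d-2$. This is a polynomial improvement when $4\le m\le d-3$.

Earlier lower bounds for summation do not give these results. A promise such as $\RE_m(z)=0$ constrains the sum exactly, and an analyzer that exploits a promise can be biased and nonlinear. We therefore describe all the shapes that the noise of a protocol can take. Call a covariance matrix \emph{feasible} if its eigenvalues $0<\lambda_1\le\dots\le\lambda_d\le n$ satisfy
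\[
\lambda_1\prod_{j=1}^d\sqrt{\lambda_j/n}\ \ge\ \log(1/\delta)/\eps^2 .
\]
Every feasible covariance is attained, up to a constant, by rounding to a rectangular grid. Conversely, on suitable random datasets whose sum is exactly $z$, every private protocol can be simulated from $z$ plus Gaussian noise whose covariance is a constant multiple of a feasible one. The converse needs a central limit theorem in total variation for the sum given the messages, valid for every private randomizer. The key step is that privacy itself forces the decay of characteristic functions that such a theorem requires.

\section{Related Work}\label{sec:related}

The Shuffle Model grew out of the architecture of Bittau \emph{et al.}~\cite{bittau} and was formalized by Cheu \emph{et al.}~\cite{cheu}. They showed that a single-message randomizer is locally private with parameter $\eps+\log n$. Ghazi \emph{et al.}~\cite{ghazi} developed this approach into lower bounds for frequency estimation. Our Lemma~\ref{lem:count} is a counting argument of the same kind.

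Balle \emph{et al.}~\cite{balle} showed that the optimal MSE for scalar summation grows as $n^{1/3}$. We use two ideas from their lower bound. With independent inputs, a message can be replaced by the conditional mean of its input. Also, privacy makes each user occasionally send messages that point to distant inputs.

Scott \emph{et al.}~\cite{scm} extended the scalar protocol to vectors by sampling coordinates, and combined it with the Fourier truncation of Rastogi and Nath~\cite{rn}. Their normalized perturbation error of $O_{\eps,\delta}(m^{8/3}n^{-5/3})$ is measured against the sampled coordinates. Asi \emph{et al.}~\cite{asi} pointed out that the error against the true sum can be larger, and showed that the optimal error grows as $n^{d/(d+2)}$ in fixed dimension $d$. Our Algorithm~\ref{alg:grid} is their protocol with unequal grid spacings. Takagi and Liew~\cite{tl} obtained sharp constants for unbiased protocols when $\eps=O(\sqrt{\log n/n})$, and related the privacy of their protocol to that of the Gaussian mechanism. Shvets~\cite{shvets} studies Gaussian limits of shuffled histograms over finite alphabets. These works place no promise on the sum. Cheu and Ullman~\cite{cu} do consider sparse means, but they bound the dependence of sample complexity on a growing dimension.

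Adaptation to unknown smoothness is a classical topic in statistics. We use the hard thresholding of Donoho and Johnstone~\cite{dj}, and the asymmetric two-point argument of Lepski~\cite{lepski} and of Brown and Low~\cite{bl}. Cai \emph{et al.}~\cite{ccv} showed that adaptation in private density estimation has a logarithmic cost in both the Local and Centralized Models. We know of no earlier polynomial cost of adapting to a cut-off in the Shuffle Model. Finally, the difference between fixed and random measurements of sparse vectors is familiar from compressed sensing~\cite{cdd}. It underlies our protocol with shared randomness.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, and $\|v\|_\Sigma^2=v^{\top}\Sigma^{-1}v$ for a positive definite matrix $\Sigma$. Its eigenvalues are $\lambda_1\le\dots\le\lambda_d$, with orthonormal eigenvectors $u_1,\dots,u_d$. Logarithms are natural, and $\bar\Phi$ is the upper tail of the standard normal distribution.

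\subsection{Single-Message Shuffle Model}

A dataset is $\vec D=(x_1,\dots,x_n)\in([0,1]^d)^n$, and its sum is $z=\sum_ix_i$. A protocol $\cP=(\cR,\mathcal A)$ consists of a randomizer $\cR$, with values in a standard Borel space $\mathbb Y$, and a possibly randomized analyzer $\mathcal A$. Both may depend on all public parameters. Each user applies $\cR$ independently, and $\mathcal A$ receives the multiset $\mathcal M(\vec D)$ of messages. The protocol is $(\eps,\delta)$-DP, or simply \emph{private}, if
\[
\Pr[\mathcal M(\vec D)\in E]\le e^\eps\,\Pr[\mathcal M(\vec D')\in E]+\delta
\]
for all events $E$ and all $\vec D,\vec D'$ that differ in one user. Privacy is required on all datasets, including those that break a promise. There is no shared randomness until Section~\ref{sec:shared}.

\subsection{Measuring Accuracy}\label{sec:conv}

We measure error against the true sum: $\MSE(\cP,\vec D)=\E\|\cP(\vec D)-z\|^2$. Dividing by $n^2$ gives the error of the mean.

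Fix $d\ge2$ and $\alpha\in(0,1/4]$, and let $Q=[\alpha,1-\alpha]^d$. \emph{All our results assume that}
\[
n\ge3,\qquad 0<\eps\le1,\qquad 0<\delta\le1/n,\qquad \nu:=n/L\ge\nu_0,
\]
where $L=\log(1/\delta)/\eps^2$. The threshold $\nu_0$, the positive constants $c$ and $C$ (which may change between occurrences) and the constants in $\Theta(\cdot)$ depend only on $d$, $\alpha$ and, in Section~\ref{sec:structured}, the promise set. The assumptions imply $L\ge1$, $n\ge\nu$ and $\eps^2\ge\delta$.

A matrix $\Sigma$ is \emph{feasible} if $0\prec\Sigma\preceq nI$ and $\lambda_1\sqrt{\det(\Sigma/n)}\ge L$. Since each $\lambda_j/n$ is at most one, feasibility gives, for $1\le m\le d$,
\begin{equation}\label{eq:feas}
\lambda_1\prod_{j\le m}\sqrt{\lambda_j/n}\ge L,\qquad\text{and hence}\qquad \lambda_m\ge b_m=n\nu^{-2/(m+2)}.
\end{equation}
If $\Pi$ is an orthogonal projection of rank $m\ge1$, then $\Sigma_\Pi=b_m\Pi+n(I-\Pi)$ is feasible.

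\section{Attainable Noise in the Shuffle Model}\label{sec:noise}

In this section we construct a protocol for each feasible covariance, and then show that no protocol does essentially better.

\subsection{Basic Randomizer}

Randomized response on a set of $k$ points returns a uniformly random point with probability $\gamma$, and its input otherwise.

\begin{thm}[Balle \emph{et al.}~{\cite[Theorem 3.1]{balle}}]\label{thm:rr}
For $\eps\le1$, shuffled randomized response is $(\eps,\delta)$-DP if
\[
\gamma=\max\Bigl\{\frac{14k\log(2/\delta)}{(n-1)\eps^2},\ \frac{27k}{(n-1)\eps}\Bigr\}<1.
\]
\end{thm}

\subsection{Private Summation with a Prescribed Covariance}

Algorithm~\ref{alg:grid} rounds finely in the directions where $\Sigma$ is small. Refining any direction enlarges the grid, which increases $\gamma$ and adds noise in every direction. Feasibility says that this added noise is acceptable even in the most accurate direction.

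\begin{algorithm}[ht]
\DontPrintSemicolon
\KwPP{\textnormal{a feasible $\Sigma$}}\;
Let $h_j=\sqrt{\lambda_j/n}$ and $G=\{\sum_ja_jh_ju_j: a_j\in\mathbb Z,\ |a_j|\le\lceil\sqrt d/h_j\rceil\}$\;
Let $\gamma$ be as in Theorem~\ref{thm:rr}, with $k=|G|$\;
User $i$ rounds each $\langle x_i,u_j\rangle$, without bias, to an adjacent multiple of $h_j$\;
User $i$ applies randomized response on $G$ to the result, and sends the output $y_i$\;
The analyzer returns $\hat z=\sum_iy_i/(1-\gamma)$\;
\caption{Grid Summation $\cP_\Sigma$}\label{alg:grid}
\end{algorithm}

\begin{thm}\label{thm:upper}
For every feasible $\Sigma$, the protocol $\cP_\Sigma$ is private. On every dataset, $W=\|\hat z-z\|_\Sigma$ satisfies
\[
\Pr[W>C_0t]\le2d\exp\bigl(-\min\{t^2,\,tn^{1/6}\}\bigr)\qquad\text{for all }t>0,
\]
where $C_0$ depends only on $d$. In particular, $\E W^4\le C$.
\end{thm}

\begin{proof}
We have $k\le C/\sqrt{\det(\Sigma/n)}$ and $\gamma\le Ck/\nu$. Feasibility gives $k\le C\lambda_1/L$, and also $k\le C(n/\lambda_1)^{d/2}$. Thus
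\[
\gamma\le C\min\{\lambda_1/n,\ (n/\lambda_1)^{d/2}/\nu\}\le C\nu^{-2/(d+2)}\le1/2 .
\]
Privacy follows from Theorem~\ref{thm:rr} by conditioning on the rounded inputs.

The grid is symmetric about the origin, so $\hat z$ is unbiased. The variables $\langle y_i,u_j\rangle$ are independent over $i$, are bounded by $C$, and have variance at most $h_j^2/4+C\gamma\le C\lambda_j/n$. Bernstein's inequality gives
\[
\Pr\bigl[|\langle\hat z-z,u_j\rangle|>Ct\sqrt{\lambda_j}\bigr]\le2\exp\bigl(-\min\{t^2,t\sqrt{\lambda_j}\}\bigr).
\]
Now use $\lambda_j\ge b_1\ge n^{1/3}$ and a union bound over $j$.
\end{proof}

\subsection{Privacy Analysis of an Arbitrary Randomizer}\label{sec:arbitrary}

For the rest of Section~\ref{sec:noise}, fix any private protocol $\cP=(\cR,\mathcal A)$. We first show that messages typical of one input must be sent occasionally on every input.

\begin{lem}\label{lem:count}
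Let $p=\Pr[\cR(x)\in E]$ and $q=\Pr[\cR(x')\in E]$, for any inputs $x,x'$ and measurable $E\subseteq\mathbb Y$. Then \textup{(a)} $p\le3nq+\delta$, and \textup{(b)} if $p\ge1/2$, then $q\ge c/\nu$.
\end{lem}

\begin{proof}
Count the messages in $E$. On $(x',\dots,x')$ the count is $B\sim\mathtt{Bin}(n,q)$. On $(x,x',\dots,x')$ it is $B'\sim\mathtt{Ber}(p)+\mathtt{Bin}(n-1,q)$. Applying privacy to the event that the count is positive gives (a).

For (b) we may assume $q\le1/13$. By (a), $\mu=nq\ge1/12$. For $0\le j\le n$,
\[
\frac{\Pr[B'=j]}{\Pr[B=j]}=1+\frac{(p-q)(j-\mu)}{\mu(1-q)}.
\]
Let $j_0=\lceil(1+12\eps)\mu\rceil\le n$. For $j\ge j_0$ the ratio is at least $1+3\eps\ge e^\eps+\eps$. Privacy therefore gives $\Pr[B\ge j_0]\le\delta/\eps\le\sqrt\delta$.

Slud's inequality~\cite{slud} states that $\Pr[B\ge j]\ge\bar\Phi\bigl((j-\mu)/\sqrt{\mu(1-q)}\bigr)$ for $q\le1/4$ and integers $\mu\le j\le n$. Since $\bar\Phi(r)\ge ce^{-r^2}$, we obtain
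\[
\sqrt\delta\ge\bar\Phi\bigl(C(\eps\sqrt\mu+1)\bigr)\ge c\exp(-C\eps^2\mu).
\]
As $\delta\le1/n$ is small, this gives $\mu\ge cL$.
\end{proof}

Let $X$ be uniform on $[0,1]^d$ and let $Y=\cR(X)$. The next lemma says that an estimate from $Y$ which is usually very accurate must sometimes be far off.

\begin{lem}\label{lem:spread}
Let $F:[0,1]^d\to\R^s$, $h:\mathbb Y\to\R^s$ and $B\subseteq\R^s$ be measurable. Let $|\cdot|$ be a seminorm that is at most $t$ on $B$. Suppose that $\Pr[h(Y)-F(X)\in B]\ge3/4$, and that for every $w\in\R^s$,
\[
\Pr[w-F(X)\in B]\le\beta\qquad\text{and}\qquad\Pr[\,|w-F(X)|\le2t\,]\le1/4 .
\]
Then $\E|h(Y)-F(X)|^2\ge ct^2/(\beta\nu)$.
\end{lem}

\begin{proof}
The inputs $x$ with $\Pr[h(\cR(x))-F(x)\in B]\ge1/2$ have measure at least $1/2$. Fix $x'$, and let $G'$ consist of those among them with $|F(x)-F(x')|>2t$. Then $G'$ has measure at least $1/4$.

Put $w=h(\cR(x'))$. For $x\in G'$, the event $w-F(x)\in B$ has probability at least $c/\nu$ by Lemma~\ref{lem:count}(b), and it implies $|w-F(x')|>t$. Hence
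\[
\frac{c}{4\nu}\le\E\int_{G'}\mathbf 1[w-F(x)\in B]\,dx\le\beta\,\Pr[\,|w-F(x')|>t\,].
\]
Multiply by $t^2/\beta$ and average over $x'$.
\end{proof}

We apply this lemma twice. Define
\[
g(Y)=\E[X\mid Y],\qquad M=\E\bigl[(X-g(Y))(X-g(Y))^{\top}\bigr]\preceq I,
\]
\[
\psi(\xi)=\E\,\bigl|\E[e^{\mathrm i\langle\xi,X\rangle}\mid Y]\bigr|^2\qquad(\xi\in\R^d).
\]

\begin{lem}\label{lem:volume}
We have $\lambda_1(M)\sqrt{\det M}\ge c/\nu$. In particular, $\lambda_1(M)\ge c\nu^{-2/3}$.
\end{lem}

\begin{proof}
Let $M'=M+\tau I$ with $\tau>0$, and let $t=1/(16\sqrt d)$. If $4d\lambda_1(M')>t^2$, all eigenvalues of $M'$ are at least a constant, and the first claim holds for $M'$.

Otherwise, apply Lemma~\ref{lem:spread} with $F(x)=x$, $h=g$ and $B=\{w:\|w\|_{M'}^2\le4d\}$. Take $|w|=|\langle u,w\rangle|$, where $u$ is a unit eigenvector for $\lambda_1(M')$. This seminorm is at most $t$ on $B$. Markov's inequality gives $\Pr[g(Y)-X\in B]\ge3/4$, and we may take $\beta=\operatorname{vol}(B)=C\sqrt{\det M'}$. Some coordinate of $u$ has magnitude at least $1/\sqrt d$, so $\Pr[|w-X|\le2t]\le4t\sqrt d=1/4$. Thus $\lambda_1(M')\ge u^\top Mu\ge c/(\nu\sqrt{\det M'})$.

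Letting $\tau\to0$ proves the first claim. The second follows from $\det M\le\lambda_1(M)$.
\end{proof}

The second application gives a quantitative form of Cram\'er's condition. It rules out randomizers that reveal the input very accurately modulo a fine lattice.

\begin{lem}\label{lem:cramer}
For all $\xi\in\R^d$, we have $1-\psi(\xi)\ge\min\{\xi^\top M\xi/2,\ c\nu^{-2/3}\}$.
\end{lem}

\begin{proof}
Suppose first that $\|\xi\|\le1/\sqrt d$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then $\psi(\xi)=\E\cos\langle\xi,X-X'\rangle$ and $|\langle\xi,X-X'\rangle|\le1$. Since $\cos s\le1-s^2/4$ on $[-1,1]$, we get $\psi(\xi)\le1-\xi^\top M\xi/2$.

Otherwise some $|\xi_j|\ge1/d$, so $\langle\xi,X\rangle$ modulo $2\pi$ has density at most $d+1$. Put $F(x)=e^{\mathrm i\langle\xi,x\rangle}\in\mathbb C\cong\R^2$. Then $\Pr[|w-F(X)|\le r]\le C_1r$ for all $w$ and $r$, where $C_1$ depends only on $d$. Let $h(Y)=\E[F(X)\mid Y]$, let $t=1/(8C_1)$, and let
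\[
\eta=1-\psi(\xi)=\E|h(Y)-F(X)|^2 .
\]
If $2\sqrt\eta\ge t$ we are done. If not, apply Lemma~\ref{lem:spread} with $B$ the disc of any radius $r\in(2\sqrt\eta,t]$ and $\beta=C_1r$. This gives $r\eta\ge c/\nu$. Letting $r$ decrease to $2\sqrt\eta$ yields $\eta^{3/2}\ge c/\nu$.
\end{proof}

\subsection{Accuracy Bounds for an Arbitrary Protocol}

Let $N=\lfloor\alpha n\rfloor$. For $z\in nQ$, define a random dataset $\vec D_z$ as follows. The first $N$ users hold independent uniform vectors $X_1,\dots,X_N$. Each remaining user holds $(z-\sum_{i\le N}X_i)/(n-N)$. This vector lies in $[0,1]^d$, and the sum of $\vec D_z$ is exactly $z$. The distribution of $\vec D_z$ does not depend on the protocol.

\begin{thm}\label{thm:sim}
There is a constant $c_1>0$ with the following property. For every private protocol $\cP$ there are a feasible $\Sigma$ and a randomized map $\mathsf{Sim}$ such that, for all $z\in nQ$, the total variation distance between
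\[
\cP(\vec D_z)\qquad\text{and}\qquad\mathsf{Sim}\bigl(z+\mathcal N(0,c_1\Sigma)\bigr)
\]
is at most $Cn^{-1/13}$.
\end{thm}

\begin{proof}
Let $Y_i=\cR(X_i)$, $\vec Y=(Y_1,\dots,Y_N)$ and $\Sigma_0=NM$. Put
\[
T=\Sigma_0^{-1/2}\sum_{i\le N}(X_i-g(Y_i)).
\]

\begin{lem}\label{lem:clt}
If $Z\sim\mathcal N(0,I)$ is independent of $\vec Y$, then the total variation distance between $(\vec Y,T)$ and $(\vec Y,Z)$ is at most $Cn^{-1/13}$.
\end{lem}

\noindent The lemma is proved in the Appendix.

Consider the following procedure, which takes a pair $(\vec Y,w)$. Give each of the last $n-N$ users the point of $[0,1]^d$ nearest to $(w-\sum_ig(Y_i))/(n-N)$. Generate their messages, add them to $\vec Y$, and run $\mathcal A$ on the resulting multiset. With $w=z-\Sigma_0^{1/2}T$, this is exactly $\cP(\vec D_z)$. By Lemma~\ref{lem:clt}, using $w=z-\Sigma_0^{1/2}Z$ changes the output by at most $Cn^{-1/13}$ in total variation. Now $\vec Y$ is independent of $w$ and its law does not involve $z$. A simulator that receives only $w\sim\mathcal N(z,\Sigma_0)$ can therefore sample $\vec Y$ itself.

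It remains to pass to a feasible matrix. We have $\Sigma_0\preceq nI$, and Lemma~\ref{lem:volume} gives $\lambda_1(\Sigma_0)\sqrt{\det(\Sigma_0/n)}\ge c_1L$ for a constant $c_1\le1$. Obtain $\Sigma$ by replacing each eigenvalue $\lambda$ of $\Sigma_0$ with $\min\{\lambda/c_1,n\}$. Either $\Sigma=nI$, or the least eigenvalue has grown by the factor $1/c_1$ and no eigenvalue has decreased. In both cases $\Sigma$ is feasible. Since $c_1\Sigma\preceq\Sigma_0$, the simulator can produce $w$ by adding $\mathcal N(0,\Sigma_0-c_1\Sigma)$ to its input.
\end{proof}

Write $\Err(z)$ for the average of $\MSE(\cP,\vec D_z)$ over the random dataset. Some dataset with sum $z$ has MSE at least $\Err(z)/2$ if $\Err(z)$ is finite, and arbitrarily large MSE otherwise, so it suffices to bound $\Err$ from below.

\begin{cor}\label{cor:two}
Let $\Sigma$ be as in Theorem~\ref{thm:sim}, let $c_2=\sqrt{c_1/20}$, and let $z,z'\in nQ$.
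\begin{enumerate}
\item[\textup{(a)}] If $\|z-z'\|_\Sigma\le1$, then $\Err(z)+\Err(z')\ge c\|z-z'\|^2$.
\item[\textup{(b)}] If $\|z-z'\|_\Sigma\le c_2\sqrt{\log\nu}$, then $\nu^{1/20}\Err(z)+\Err(z')\ge c\|z-z'\|^2$.
\end{enumerate}
\end{cor}

\begin{proof}
We may assume that $\ell=\|z-z'\|>0$ and $\Err(z')\le\ell^2/16$. Let $O$ be the open ball of radius $\ell/2$ about $z'$. By Markov's inequality, $\cP(\vec D_{z'})\in O$ with probability at least $3/4$. So the simulator, run on $\mathcal N(z',c_1\Sigma)$, lands in $O$ with probability at least $1/2$.

By the Neyman--Pearson lemma, on $\mathcal N(z,c_1\Sigma)$ it lands in $O$ with probability at least $\bar\Phi(r)\ge ce^{-r^2}$, where $r^2=\|z-z'\|_\Sigma^2/c_1$. In case (a) we have $e^{-r^2}\ge c$, and in case (b) we have $e^{-r^2}\ge\nu^{-1/20}\ge n^{-1/20}$. Both dominate the simulation error $Cn^{-1/13}$. Every point of $O$ is at distance at least $\ell/2$ from $z$, so $\Err(z)\ge ce^{-r^2}\ell^2$.
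\end{proof}

\section{Choosing the Fourier Cut-Off}\label{sec:cutoff}

In this section we take $\alpha=1/4$, so all constants depend only on $d$.

\subsection{Discrete Fourier Transform}

Let $f_1,\dots,f_d$ be the real orthonormal Fourier basis, ordered by frequency. We use only orthonormality and the fact that $f_1=(1,\dots,1)/\sqrt d$. Write
\[
z^{(j)}=\langle z,f_j\rangle,\qquad V_m=\spn(f_1,\dots,f_m),\qquad \RE_m(z)=\sum_{j>m}(z^{(j)})^2 .
\]
The centre $z_0=(n/2,\dots,n/2)$ of $nQ$ lies in every $V_m$. Inputs range over the whole cube, which is the input domain of the algorithms in~\cite{scm}. We do not impose the $\ell_1$ normalization that is also discussed there.

For any feasible $\Sigma$, the space $V_m$ meets $\spn(u_m,\dots,u_d)$ nontrivially. Hence there is a vector
\begin{equation}\label{eq:vm}
v_m\in V_m\qquad\text{with}\qquad\|v_m\|_\Sigma=1\quad\text{and}\quad\lambda_m\le\|v_m\|^2\le n .
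\end{equation}

Suppose that $m$ is known, and let $\Pi$ project onto $V_m$. Running $\cP_{\Sigma_\Pi}$ and returning $\Pi\hat z$ gives MSE at most $Cb_m+\RE_m(z)$. Conversely, apply Corollary~\ref{cor:two}(a) to $z_0$ and $z_0+v_m$, and use~\eqref{eq:feas}. Every private protocol then has MSE at least $cb_m$ on some dataset with $\RE_m(z)=0$.

We therefore say that a protocol \emph{has price $A$} if, on every dataset,
\[
\MSE(\cP,\vec D)\le A\min_{1\le m\le d}\bigl(b_m+\RE_m(z)\bigr).
\]

\subsection{Thresholded Fourier Summation Algorithm}

Define
\[
J=\min\{d,7\},\qquad s_J=\sum_{j=4}^{J+2}\frac1j,\qquad\rho=\frac{2s_J}{J+2},\qquad\kappa=\nu^{\rho}(\log\nu)^{(J-1)/(J+2)} .
\]
The number seven arises because $\frac14+\dots+\frac19<1<\frac14+\dots+\frac1{10}$. The values of $\rho$ are as follows.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
$d$&$2$&$3$&$4$&$5$&$6$&$\ge7$\\
\midrule
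$\rho$&$1/8$&$9/50$&$37/180$&$319/1470$&$743/3360$&$2509/11340$\\
\bottomrule
\end{tabular}
\end{center}
The definition of $b_j$ gives the identity
\begin{equation}\label{eq:product}
b_1\prod_{j\le J}\sqrt{b_j/n}=L\,\nu^{-s_J}.
\end{equation}

Algorithm~\ref{alg:thr} measures the first $J$ coefficients with decreasing precision and the others coarsely. It then discards any coefficient that cannot be told apart from noise.

\begin{algorithm}[ht]
\DontPrintSemicolon
Let $\lambda_1=\kappa b_1$, let $\lambda_j=\kappa b_j/\log\nu$ for $2\le j\le J$, and let $\lambda_j=n$ for $j>J$\;
Run $\cP_\Sigma$ with $\Sigma=\sum_j\lambda_jf_jf_j^\top$ to obtain $\hat z$\;
Let $t_j=C_0\sqrt{2\lambda_j\log\nu}$\;
For each $j\ge2$ with $|\hat z^{(j)}|\le2t_j$, set the coefficient $\hat z^{(j)}$ to zero\;
Return the resulting vector\;
\caption{Thresholded Fourier Summation $\mathcal F$}\label{alg:thr}
\end{algorithm}

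\subsection{Analyzing Accuracy}

\begin{thm}\label{thm:price}
Under the assumptions of Section~\ref{sec:conv}, every private protocol with price $A$ has $A\ge c\kappa$. Conversely, $\mathcal F$ is private and satisfies, on every dataset,
\[
\MSE(\mathcal F,\vec D)\le C\min_{1\le m\le d}\bigl(\kappa b_m+\RE_m(z)\bigr).
\]
In particular, for each fixed $d\ge7$ the optimal price is $\Theta(\nu^{2509/11340}\log^{2/3}\nu)$.
\end{thm}

\begin{proof}
\emph{Lower bound.} Take $\Sigma$ from Theorem~\ref{thm:sim} and $v_m$ from~\eqref{eq:vm}. We have $\Err(z)\le Ab_m$ on $V_m\cap nQ$, and this set contains $z_0+tv_m$ for $|t|\le\sqrt n/4$. Corollary~\ref{cor:two}(a), applied to $z_0$ and $z_0+v_1$, gives $\lambda_1\le CAb_1$. For $m\ge2$, apply part (b) with $z=z_0$ and $z'=z_0+c_2\sqrt{\log\nu}\,v_m$. Since $b_m\ge\nu^{1/6}b_1$, this gives
\begin{equation}\label{eq:lepski}
c\lambda_m\log\nu\le\nu^{1/20}\Err(z_0)+\Err(z')\le2Ab_m .
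\end{equation}
Substituting these bounds into~\eqref{eq:feas} with $m=J$, and using~\eqref{eq:product}, we obtain
\[
L\le CA^{(J+2)/2}(\log\nu)^{-(J-1)/2}\,L\,\nu^{-s_J}.
\]
This rearranges to $A\ge c\kappa$.

\emph{Feasibility.} In Algorithm~\ref{alg:thr} we have $\lambda_1\le\dots\le\lambda_J$, because $\log\nu\le\nu^{1/6}$ for large $\nu$. Since $s_J\le2509/2520<1$,
\[
\lambda_J/n=\nu^{2(s_J-1)/(J+2)}(\log\nu)^{-3/(J+2)}\le1 .
\]
By~\eqref{eq:product} and the choice of $\kappa$, we have $\lambda_1\sqrt{\det(\Sigma/n)}=L$. So $\Sigma$ is feasible and $\mathcal F$ is private.

\emph{Accuracy.} We claim that $t_j^2\le C\kappa b_j$ for all $j\ge2$. For $j\le J$ this is immediate. If $j>J$, then $j\ge8$ and $\rho>1/5$, so $\kappa b_j\ge n\nu^{\rho-1/5}\ge cn\log\nu$.

By Theorem~\ref{thm:upper}, the event $W\le C_0\sqrt{2\log\nu}$ fails with probability at most $2d\nu^{-2}$. On this event, $|\hat z^{(j)}-z^{(j)}|\le t_j$ for every $j$. A coefficient $j\ge2$ with $|z^{(j)}|\le t_j$ is then discarded, and every coefficient $j\ge2$ has final error at most $3t_j$. Its final error is therefore at most $3\min\{|z^{(j)}|,t_j\}$.

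The norm of the final error never exceeds $C\sqrt n(W+\sqrt{\log\nu})$. By Cauchy--Schwarz, the failure event contributes at most $Cn(\log\nu)/\nu\le Cb_1$ to the MSE. The first coefficient contributes at most $C\lambda_1$. Altogether,
\[
\MSE(\mathcal F,\vec D)\le C\kappa b_1+C\sum_{j\ge2}\min\{(z^{(j)})^2,\ \kappa b_j\}.
\]
For any $m$, bound the terms with $j\le m$ by $\kappa b_m$ and the others by $(z^{(j)})^2$.
\end{proof}

The loss is larger if one insists on optimal accuracy for the smoothest sums.

\begin{cor}\label{cor:extreme}
Fix $A\ge1$, and let $\nu$ be sufficiently large in terms of $A$ and $d$. Suppose that a private protocol has MSE at most $Ab_1$ whenever $\RE_1(z)=0$. Then it has MSE at least $cA^{-3}n\log\nu$ on some dataset with $\RE_2(z)=0$.
\end{cor}

\begin{proof}
As above, $\lambda_1\le CAb_1$. Since $b_1^3=nL^2$, inequality~\eqref{eq:feas} gives $\lambda_2\ge n^2L^2/\lambda_1^3\ge cA^{-3}n$. Now use the first inequality of~\eqref{eq:lepski} with $m=2$, noting that $\nu^{1/20}Ab_1=An\nu^{-37/60}$ is negligible.
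\end{proof}

For comparison, adding Laplace noise locally gives MSE $O(n/\eps^2)$ on every dataset.

\section{Structured Aggregates in the Shuffle Model}\label{sec:structured}

Let $K\subseteq Q$ be an infinite compact set. Let $\Opt(K)$ be the infimum, over private protocols, of the worst-case MSE over datasets with $z/n\in K$. The individual inputs remain arbitrary. Every compact subset of the open cube lies in $Q$ for some $\alpha$.

\subsection{Projection Dimension}

Let $\Tan(K)$ be the set of limits of $(a_i-a_i')/\|a_i-a_i'\|$, where $a_i\ne a_i'$ lie in $K$ and $\|a_i-a_i'\|\to0$. These are the unit vectors of Bouligand's paratingent cones, and the set is nonempty. The \emph{projection dimension} $\pd(K)\in\{1,\dots,d\}$ is the least rank of a linear map that has no zero on $\Tan(K)$.

We call $K$ \emph{regular} if there are $C_K,t_0>0$ such that, for all $u\in\Tan(K)$ and $0<t\le t_0$, some $a,a'\in K$ satisfy $\|a-a'-tu\|\le C_Kt^2$.

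\begin{thm}\label{thm:pd}
Under the assumptions of Section~\ref{sec:conv}, $\Opt(K)\le Cb_{\pd(K)}$. If $K$ is regular, then $\Opt(K)=\Theta(b_{\pd(K)})$.
\end{thm}

\begin{proof}
Let $r=\pd(K)$, and let $\Pi$ be an orthogonal projection of rank $r$ with no zero on $\Tan(K)$. There is $\tau>0$ such that
\[
\|\Pi(a-a')\|\ge\tau\|a-a'\|\qquad\text{whenever }a,a'\in K\text{ and }\|a-a'\|\le\tau .
\]
Otherwise a sequence of counterexamples would yield a zero of $\Pi$ on $\Tan(K)$.

Run $\cP_\Sigma$ with $\Sigma=\Sigma_\Pi$, and return a point $\tilde z\in nK$ nearest to $\hat z$ in $\|\cdot\|_\Sigma$. Then $\|\tilde z-z\|_\Sigma\le2W$. If $W\le\tau\sqrt n/2$, it follows that $\|\tilde z-z\|\le\tau n$, and so
\[
\|\tilde z-z\|\le\|\Pi(\tilde z-z)\|/\tau\le2\sqrt{b_r}\,W/\tau .
\]
The remaining event has probability at most $2d\exp(-cn^{2/3})$, and the squared error never exceeds $dn^2$. This proves the upper bound.

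For the lower bound, take any private protocol and its matrix $\Sigma$ from Theorem~\ref{thm:sim}. The projection onto $\spn(u_1,\dots,u_{r-1})$ has rank less than $r$, so it vanishes at some $u\in\Tan(K)$. By~\eqref{eq:feas}, $\|u\|_\Sigma\le\lambda_r^{-1/2}\le b_r^{-1/2}$. Apply regularity with $t=\sqrt{b_r}/(2n)\le1/(2\sqrt n)$. We obtain $z,z'\in nK$ with
\[
z-z'=\tfrac12\sqrt{b_r}\,u+e,\qquad\|e\|\le nC_Kt^2\le C_K/4 .
\]
Both $\lambda_1$ and $b_r$ are at least $n^{1/3}$. Hence $\|z-z'\|_\Sigma\le1$ and $\|z-z'\|\ge\sqrt{b_r}/4$ for large $n$, and Corollary~\ref{cor:two}(a) completes the proof.
\end{proof}

Let $K_m$ be the set of points of $Q$ with at most $m$ nonzero Fourier coefficients. The coefficient of $f_1$ is positive on $Q$, so it is always one of them.

\begin{cor}\label{cor:sparse}
For $1\le m\le d$, we have $\Opt(K_m)=\Theta(b_{\min\{2m-1,d\}})$.
\end{cor}

\begin{proof}
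A difference of two points of $K_m$ has at most $2m-2$ nonzero coefficients besides the first. Conversely, let $u$ be a unit vector of this form and $t\le1/4$. Splitting its support expresses $tu$ as a difference of two points of $K_m$ within distance $t$ of the centre of the cube. So $\Tan(K_m)$ consists exactly of these unit vectors, and $K_m$ is regular.

Let $r=\min\{2m-1,d\}$. The set $\Tan(K_m)$ contains the unit sphere of $V_r$, so $\pd(K_m)\ge r$. In an $r\times d$ Vandermonde matrix with distinct nodes, any $r$ columns are independent. Applying this matrix to the Fourier coefficients shows that $\pd(K_m)\le r$.
\end{proof}

\begin{cor}\label{cor:manifold}
Let $K\subseteq Q$ be a smooth compact embedded manifold without boundary, of dimension $s\ge1$. Then $\Opt(K)=\Theta(b_r)$, where $r$ is the least integer for which some linear map $\R^d\to\R^r$ restricts to an immersion of $K$. Moreover, $s+1\le r\le2s$.
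\end{cor}

\begin{proof}
Here $\Tan(K)$ is the set of unit tangent vectors, so $\pd(K)=r$. Unit-speed geodesics have uniformly bounded acceleration in $\R^d$, so $K$ is regular by Taylor's theorem. An immersion into $\R^s$ would have an image that is both open and compact, so $r>s$. The bound $r\le2s$ is Whitney's projection argument~\cite[Section 1.8]{gp}: a generic linear map to $\R^{2s}$ immerses $K$.
\end{proof}

For example, the time shifts of a known periodic waveform are described by one parameter. If they form a smooth closed curve in $Q$, the optimal error is nevertheless $\Theta(b_2)$. A sufficiently short arc of the same curve has projection dimension one, and so has error $O(b_1)$. A round $s$-sphere lies in an affine space of dimension $s+1$, so it has $r=s+1$. If $s$ is a power of two, $\mathbb{RP}^s$ has no immersion into $\R^{2s-2}$~\cite[Theorem 4.8]{ms}. Every embedded copy of it therefore has error $\Omega(b_{2s-1})$.

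\subsection{Improved Bounds with Shared Randomness}\label{sec:shared}

We now allow the randomizer and the analyzer to depend on a public random string that is independent of the data. We require privacy for every value of the string, and average the MSE over it. Let $\Opt^{\mathrm{sh}}$ denote the resulting optimal error.

\begin{thm}\label{thm:shared}
Under the assumptions of Section~\ref{sec:conv}, $\Opt^{\mathrm{sh}}(K_m)=\Theta(b_{m+2})$ for $3\le m\le d-2$.
\end{thm}

\begin{proof}
Put $\sigma=\sqrt{b_{m+2}}$, so that $\sigma\le\sqrt n$ and $\sigma^{m+4}=Ln^{(m+2)/2}$.

\emph{Upper bound.} We work in Fourier coordinates. Fix an $(m+2)\times d$ Vandermonde matrix with distinct nodes. Use the public string to perturb its entries independently and uniformly in $[-\tau,\tau]$, and call the result $H$. For a small constant $\tau$, the matrix $H$ always has rank $m+2$ and norm at most $C$, and any $m$ of its columns have least singular value at least $c$.

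Let $\Pi$ project onto the row space of $H$. Run $\cP_{\Sigma_\Pi}$, and return a vector $\tilde z$ with at most $m$ nonzero entries that minimizes $\|H(\tilde z-\hat z)\|$. Since $H=H\Pi$ and $z$ is a candidate, $\|H(\tilde z-z)\|\le C\sigma W$.

For a set $S$ of $m$ indices, let $z_S$ be the restriction of $z$ to $S$, and let $r_S=\|z-z_S\|$. Let $\Delta_S$ be the distance from $Hz$ to the span of the columns indexed by $S$. If $\tilde z$ is supported on $S$, then
\begin{equation}\label{eq:support}
\Delta_S\le C\sigma W,\qquad\|\tilde z-z\|\le C\|H(\tilde z-z_S)\|+r_S\le C(\sigma W+r_S).
\end{equation}
Suppose that $r_S>0$, and choose $j\notin S$ with $|z^{(j)}|\ge r_S/\sqrt d$. Condition on all columns except the $j$th. Then $Hz$ is uniform on a cube of side at least $cr_S$, and the span is a fixed subspace of codimension two. Hence $\Pr[\Delta_S\le t]\le C(t/r_S)^2$ for all $t>0$. Since $\E[W^4\mid H]\le C$,
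\begin{align*}
\Pr[\Delta_S\le C\sigma W]&\le\Pr[\Delta_S\le C\sigma]+\sum_{i\ge0}\Pr[\Delta_S\le C\sigma2^{i+1},\ W>2^i]\\
&\le C(\sigma/r_S)^2\Bigl(1+\sum_{i\ge0}4^i16^{-i}\Bigr).
\end{align*}
By~\eqref{eq:support}, the MSE is at most $C\sigma^2+C\sum_Sr_S^2\,\Pr[\Delta_S\le C\sigma W]\le C\sigma^2$.

\emph{Lower bound.} Let $U=V_{m-2}$, $P=\spn(f_{m-1},f_m)$ and $P'=\spn(f_{m+1},f_{m+2})$. Let $\mu$ be the law of $z_0$ plus two independent vectors. One is uniform on the ball of radius $2\sqrt n$ in $U$. The other, $p$, has density proportional to $(\sigma+\|p\|)^{-8/3}$ on the disc of radius $2\sqrt n$ in $P$. On that disc, the normalized density is at least
\begin{equation}\label{eq:prior}
c\,\sigma^{2/3}(\sigma+\|p\|)^{-8/3}.
\end{equation}
Define $\mu'$ in the same way with $P'$. Both laws are supported on $nK_m$, and neither depends on the protocol. It suffices to show, for each value of the string, that
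\begin{equation}\label{eq:goal}
\int\Err\,d\mu+\int\Err\,d\mu'\ge c\sigma^2 .
\end{equation}

Fix the string, take $\Sigma$ from Theorem~\ref{thm:sim}, and let
\[
\mathcal E=\{v\in V_{m+2}:\|v\|_\Sigma\le1\}.
\]
The semi-axes of this ellipsoid lie between $\sqrt{\lambda_1}$ and $\sqrt n$. By eigenvalue interlacing and~\eqref{eq:feas},
\begin{equation}\label{eq:vol}
\operatorname{vol}(\mathcal E)\ge c\prod_{j\le m+2}\sqrt{\lambda_j}\ge c\,\sigma^{m+4}/\lambda_1 .
\end{equation}
Below, $u$ is uniform on the ball of radius $\sqrt n$ in $U$, independently of everything else.

\emph{Case 1: $\mathcal E$ contains a vector $v$ of length $\sigma$ in $U\oplus P$ or in $U\oplus P'$.} By symmetry, assume the former. Let $z=z_0+u+p$, with $p$ uniform on the disc of radius $\sigma$ in $P$. By~\eqref{eq:prior}, the laws of $z$ and $z+v$ are both at most $C\mu$. Averaging Corollary~\ref{cor:two}(a) over these pairs gives~\eqref{eq:goal}.

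\emph{Case 2: there is no such vector.} Then $\lambda_1<\sigma^2$, and the central sections of $\mathcal E$ by $U\oplus P$ and $U\oplus P'$ have volume at most $C\sigma^m$. Let $v=v_U+p+p'$ be uniform on $\mathcal E$, decomposed along $U$, $P$ and $P'$. Let $\ell$ be the largest semi-axis of $\mathcal E$.

The projection of $\mathcal E$ onto $P$ is an ellipse, with area $a$ and major semi-axis $r\le\ell$, say. Since $\mathcal E$ is a linear image of a ball, its volume equals a constant times $a\cdot\operatorname{vol}(\mathcal E\cap(U\oplus P'))$, and $p$ has density at most $C/a$. By~\eqref{eq:vol},
\[
a\ge c\sigma^4/\lambda_1\ge c\sigma^2,\qquad\text{and so}\qquad r\ge c\sigma .
\]
The minor semi-axis is at least $\sqrt{\lambda_1}$, so also $a\ge r\sqrt{\lambda_1}$. Combining the two bounds gives $a^3\ge c\sigma^4r^2$. Thus $p$ is supported on $\|p\|\le r$ and has density at most $C\sigma^{-4/3}r^{-2/3}$. This is at most $C(r/\sigma)^2\le C(\ell/\sigma)^2$ times the expression~\eqref{eq:prior}. The same argument applies to $-p'$.

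Set $z=z_0+u+p$ and $z'=z-v=z_0+(u-v_U)-p'$. Given $v$, each of $u$ and $u-v_U$ is uniform on a ball of radius $\sqrt n$ inside the ball of radius $2\sqrt n$. So the laws of $z$ and $z'$ are at most $C(\ell/\sigma)^2\mu$ and $C(\ell/\sigma)^2\mu'$ respectively. Corollary~\ref{cor:two}(a) now gives
\[
C\,\frac{\ell^2}{\sigma^2}\Bigl(\int\Err\,d\mu+\int\Err\,d\mu'\Bigr)\ge\E[\Err(z)+\Err(z')]\ge c\,\E\|v\|^2\ge c\ell^2,
\]
which is~\eqref{eq:goal}.
\end{proof}

Shared randomness does not, however, reduce the exponent in the price of an unknown cut-off.

\begin{cor}\label{cor:sharedprice}
Every private protocol with shared randomness and price $A$ has $A\ge c\nu^\rho$.
\end{cor}

\begin{proof}
Fix the string, and take $\Sigma$ from Theorem~\ref{thm:sim} and $v_m$ from~\eqref{eq:vm}. Let $e_m$ be the average of $\Err$ over the ball of radius $2\sqrt n$ about $z_0$ in $V_m$. Apply Corollary~\ref{cor:two}(a) to $z$ and $z+v_m$, with $z$ uniform on the concentric ball of radius $\sqrt n$. This gives $e_m\ge c\lambda_m$. By~\eqref{eq:feas} and~\eqref{eq:product}, $\max_{m\le J}\lambda_m/b_m\ge\nu^\rho$. Hence $\sum_{m\le J}e_m/b_m\ge c\nu^\rho$. The average of the left side over the string is at most $JA$.
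\end{proof}

\section{Conclusion}

In fixed dimension, one determinant inequality governs the noise of single-message shuffle protocols for summation. Accuracy in any direction must be paid for in the most accurate one. As a result, the cut-off in Fourier summation cannot be chosen after the messages have been sent without a polynomial loss, and thresholding on an unequal grid attains the least possible loss. The same inequality gives the optimal error for sparse spectra, with and without shared randomness, and for means on closed manifolds.

These results are asymptotic. Our constants and the threshold $\nu_0$ depend on $d$ and are not optimized, so they make no prediction at the scale of the experiments in~\cite{scm}. Natural next steps are to let $d$ grow with $n$, and to decide whether shared randomness can remove the logarithmic gap between Theorem~\ref{thm:price} and Corollary~\ref{cor:sharedprice}.

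\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:clt}}

\begin{proof}
We follow the classical Fourier method for local limit theorems~\cite{br}, but take a mean square over the messages. Put
\[
U_i=\Sigma_0^{-1/2}(X_i-g(Y_i)),\qquad\phi_i(\theta)=\E[e^{\mathrm i\langle\theta,U_i\rangle}\mid Y_i].
\]
The $U_i$ are centred, with covariance $I/N$. Lemma~\ref{lem:volume} gives $\lambda_1(\Sigma_0)\ge cn^{1/3}$, so $\|U_i\|\le Cn^{-1/6}$. Given $\vec Y$, the $U_i$ are independent, and $T=\sum_iU_i$ has characteristic function $\prod_i\phi_i$. Define
\[
\chi_1(\theta)=\E\,\phi_1(\theta),\qquad\chi_2(\theta)=\E|\phi_1(\theta)|^2=\psi(\Sigma_0^{-1/2}\theta).
\]

\emph{Low frequencies.} The function $\chi_1$ is the characteristic function of $U_1$. The function $\chi_2$ is that of the difference of two copies of $U_1$ that are conditionally independent given $Y_1$. So for $a\in\{1,2\}$, $\chi_a$ belongs to a centred vector with covariance $aI/N$ and norm at most $Cn^{-1/6}$. Taylor's theorem gives
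\[
\bigl|\chi_a(\theta)-e^{-a\|\theta\|^2/(2N)}\bigr|\le Cn^{-1/6}\|\theta\|^3/N+\|\theta\|^4/N^2 .
\]
For complex numbers in the unit disc, $|s^N-t^N|\le N|s-t|$. Hence, for $\|\theta\|\le\log n$,
\begin{equation}\label{eq:low}
\begin{split}
\E\Bigl|\prod_i\phi_i(\theta)-e^{-\|\theta\|^2/2}\Bigr|^2
&=\chi_2(\theta)^N-2e^{-\|\theta\|^2/2}\operatorname{Re}\bigl(\chi_1(\theta)^N\bigr)+e^{-\|\theta\|^2}\\
&\le Cn^{-1/6}\log^3n .
\end{split}
\end{equation}

\emph{A bounded density.} The conditional law of $T$ need not have a density, so we remove a small part of it. Let $\pi$ be the law of $(X,Y)$, and $\pi_0$ the product of its marginals. Apply Lemma~\ref{lem:count}(a) to the section at $x$ of a measurable set $E\subseteq[0,1]^d\times\mathbb Y$, and average over $x$ and $x'$. This gives $\pi(E)\le3n\,\pi_0(E)+\delta$. So the measure $\min\{\pi,3n\pi_0\}$ has mass at least $1-\delta$, and it has a density $\omega(x,y)\le3n$ with respect to $\pi_0$. Almost surely, the conditional law of $X_1$ given $Y_1$ is at least $\omega(x,Y_1)\,dx$. The missing mass $\zeta\in[0,1]$ satisfies $\E\zeta\le\delta$.

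Replace the conditional law of $X_1$ with $\omega(x,Y_1)\,dx$. This yields a sub-probability density $p$ on $\R^d$, dominated by the conditional law of $T$ given $\vec Y$. Its Fourier transform is $\hat p=\phi_0\prod_{i\ge2}\phi_i$, where $\phi_0$ depends only on $Y_1$, $|\phi_0|\le1$ and $|\phi_0-\phi_1|\le\zeta$. The retained part of the law of $U_1$ has density at most $3n\sqrt{\det\Sigma_0}\le3n^{1+d/2}$. By Plancherel's theorem, $\int|\phi_0|^2\le Cn^{1+d/2}$.

\emph{High frequencies.} For $\xi=\Sigma_0^{-1/2}\theta$ we have $\xi^\top M\xi=\|\theta\|^2/N$. Lemma~\ref{lem:cramer} and $\nu\le n$ therefore give
\[
\chi_2(\theta)^{N-1}\le e^{-\|\theta\|^2/4}+e^{-cn^{1/3}} .
\]
By independence, $\E|\hat p|^2=\chi_2^{N-1}\,\E|\phi_0|^2$. Hence
\begin{equation}\label{eq:high}
\E\int_{\|\theta\|>\log n}|\hat p|^2\,d\theta\le\int_{\|\theta\|>\log n}e^{-\|\theta\|^2/4}\,d\theta+Cn^{1+d/2}e^{-cn^{1/3}}\le\frac Cn .
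\end{equation}

\emph{Conclusion.} Let $\varphi$ be the standard Gaussian density. We have $\E|\hat p-\prod_{i\ge1}\phi_i|^2\le\E\zeta^2\le1/n$ at every frequency. Combining this with~\eqref{eq:low}, \eqref{eq:high} and Plancherel's theorem gives
\[
\E\|p-\varphi\|_{L^2}^2\le Cn^{-1/6}\log^{d+3}n .
\]
Since $p$ is dominated by the conditional law of $T$, the total variation distance between that law and $\mathcal N(0,I)$ is at most
\[
\int(\varphi-p)_+\le\Pr[\|Z\|>\log n]+C(\log n)^{d/2}\,\|p-\varphi\|_{L^2}.
\]
Taking the expectation over $\vec Y$ bounds the distance between $(\vec Y,T)$ and $(\vec Y,Z)$ by $Cn^{-1/12}(\log n)^{d+3/2}\le Cn^{-1/13}$.
\end{proof}

\end{document}
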